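# Worst-Case Background Knowledge in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A bucketized table is $(c,k)$-safe if no attacker who knows $k$ implications about it can attribute a sensitive value to a person with confidence $c$ or more. Martin, Kifer, Machanavajjhala, Gehrke and Halpern showed how to check this with $O(k^3)$ operations per bucket, which can be cubic in the number $N$ of tuples. We give an exact algorithm that uses $N\,\mathrm{polylog}(k/(1-c))$ operations. This is optimal up to the logarithmic factors. We also sharpen their description of the worst-case attacker. For every $k\ge3$, this attacker needs to know about at most $\lceil\log_2k\rceil$ buckets, and there are tables on which that many are necessary.

## 1. Introduction

| Bucket | People | Published diseases |
|---|---|---|
| 1 | Ann and 19 others | flu (9 times), 11 other diseases (once each) |
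| 2 | Ben and 19 others | asthma (8 times), diabetes (8 times), 4 other diseases (once each) |

*Figure 1. A bucketized table*

Suppose that a clinic divides its patients into buckets and releases the diseases of each bucket in random order, as in Figure 1. A reader with no other information believes that Ann has flu with probability $9/20$. Now suppose that the reader also knows two facts: if Ben has asthma then Ann has flu, and if Ben has diabetes then Ann has flu. The probability rises to $45/56$. The clinic cannot tell which facts a reader holds, so before publishing it needs the largest probability that any $k$ facts could produce.

Martin et al. [11] formalized this quantity as the *maximum disclosure*. They proved that it is attained by $k$ simple implications with a common consequent. From this they derived an $O(|\mathcal B|k^3)$ algorithm for a bucketization $\mathcal B$ whose value frequencies have been counted. For a table of $N$ tuples in buckets of size $\Theta(k)$, that bound is of order $Nk^2$. We know of no later improvement for their language, although faster methods exist for a different one [2].

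We strengthen both parts of their result.

- **The algorithm.** We decide $(c,k)$-safety exactly with
$$O\Big(N\log^3\tfrac{k+1}{1-c}\;\alpha(k+1)\Big)$$
operations, where $\alpha$ is the inverse Ackermann function. The same algorithm computes the exact maximum disclosure of any input with $O(N+|\mathcal B|k^2\log(k+1))$ operations. It also computes it to within $\delta$ with $N\,\mathrm{polylog}(N/\delta)$ bit operations.
- **The special form.** The worst-case implications can be arranged in $O(\log k)$ rectangular blocks, and for $k\ge3$ they involve at most $\lceil\log_2k\rceil$ buckets. The bound on buckets is exact for every such $k$.

The algorithm rests on a trade-off. Let $f$ be the highest frequency in a bucket of $n$ tuples. If $kf$ exceeds $n$ by more than a logarithmic factor, the bucket is already unsafe. Otherwise, exchange arguments reduce the search to about $f$ structured convolutions of length about $k$. Their total cost is then about $n$.

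Section 2 recalls the model, and Section 3 proves the special form and the algorithmic bounds. Section 4 gives lower bounds. We discuss related work in Section 5 and conclude in Section 6.

## 2. Framework

We use the model of [11] without change.

### 2.1. Bucketization

A table has $N$ tuples, one per person. The tuple $t_q$ of person $q$ has a sensitive value $t_q[S]$, and the values that occur are encoded by integers in $\{1,\dots,N\}$. A *bucketization* $\mathcal B$ partitions the people into buckets and permutes the sensitive values within each bucket. We use the following notation for a bucket, adding a subscript $b$ when the bucket must be named.

| Symbol | Meaning |
|---|---|
| $n$ | number of tuples |
| $f_1\ge f_2\ge\cdots$ | frequencies of the sensitive values, padded with zeros |
| $F(j)$ | $f_1+\dots+f_j$, with $F(0)=0$ |
| $f$ and $p$ | $f_1$ and $f_1/n$ |

Counting sort produces the sorted frequencies of all buckets in $O(N)$ time.

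### 2.2. Background Knowledge

The attacker knows who is in each bucket and regards all tables consistent with $\mathcal B$ as equally likely. We write $\Pr$ for this distribution. Different buckets are independent under it.

**Definition 1 (Implications).** An *atom* is a formula $t_q[S]=s$. A *basic implication* has a nonempty conjunction of atoms as its antecedent and a nonempty disjunction of atoms as its consequent. It is *simple* if both are single atoms. The language $\mathcal L^k_{\rm basic}$ consists of the conjunctions of $k$ basic implications.

Throughout, $k\ge1$ and $K=k+1$.

### 2.3. Disclosure

**Definition 2 (Maximum disclosure and safety).** The *maximum disclosure* $D_k$ is the maximum of $\Pr(A\mid\varphi)$ over atoms $A$ and formulas $\varphi\in\mathcal L^k_{\rm basic}$ with $\Pr(\varphi)>0$. The bucketization is *$(c,k)$-safe* if $D_k<c$.

As in the analysis of [11], an arithmetic operation or a comparison counts as one operation. We say so explicitly when we count bit operations instead.

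## 3. Checking And Enforcing Privacy

### 3.1. From implications to partitions

The reduction in this subsection is due to Martin et al. [11, Theorem 9 and Lemma 12]. We prove it in the form that we need. For a set $E$ of atoms, let $Q(E)$ be the probability that all of them are false. Let $R_k$ be the minimum of $Q(E)/\Pr(A)$ over pairs with $A\in E$, $|E|\le K$ and $\Pr(A)>0$.

**Lemma 3.** *$D_k=1/(1+R_k)$. If $(A,\varphi)$ attains $D_k$, then $R_k$ is attained by a set of atoms that all occur in $A$ or $\varphi$.*

*Proof.* Given $A$ and $\varphi$, let $E$ consist of $A$ and one atom from each antecedent. When all atoms of $E$ are false, $\neg A\wedge\varphi$ holds. So $\Pr(\neg A\wedge\varphi)\ge Q(E)$, while $\Pr(A\wedge\varphi)\le\Pr(A)$. Hence $\Pr(A\mid\varphi)\le1/(1+Q(E)/\Pr(A))$.

Conversely, given $A\in E$, take the implications $A'\to A$ for $A'\in E\setminus\{A\}$, padded with copies of $A\to A$. Both inequalities then become equalities. ∎

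A *cell* is a pair $(i,j)$ with $i\ge0$, $j\ge1$ and $(i+1)j\le K$. In a given bucket, it stands for the atom saying that person number $i$ has the $j$-th most frequent value. We identify an integer partition $\lambda=(\lambda_0\ge\lambda_1\ge\cdots)$ of size $|\lambda|\le K$ with the cells satisfying $j\le\lambda_i$. Thus row $i$ has length $\lambda_i$.

Call $\mathcal B$ *degenerate* if some bucket has $\lfloor K/j\rfloor+F(j)>n$ for some $j\le K$. It suffices to try $j$ up to the number of distinct values in the bucket, so degeneracy can be tested in $O(N)$ time.

If $\mathcal B$ is not degenerate, then $n-i-F(j)\ge1$ for every cell of every bucket. In particular $K<n$ and $f_K\ge1$. We may then define the *weight* of a cell by
$$w(i,j)=\frac{f_j}{n-i-F(j-1)}\in(0,1),$$
and put
$$Q(\lambda)=\prod_{(i,j)\in\lambda}\big(1-w(i,j)\big)=\prod_i\Big(1-\frac{F(\lambda_i)}{n-i}\Big).\tag{1}$$

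**Definition 4 (Plans).** A *plan* consists of a partition $\lambda^b$ for each bucket $b$, with $K$ cells in total, and a *target bucket* $b^*$ whose partition is nonempty. It *uses* the buckets with nonempty partitions. Its *ratio* is
$$\frac1{p_{b^*}}\prod_bQ_b(\lambda^b).\tag{2}$$
A plan of least ratio is *optimal*.

**Lemma 5.** *If $\mathcal B$ is degenerate, then $D_k=1$. Otherwise $D_k<1$, and the atoms of an optimal plan attain $R_k$, which equals the ratio of that plan. In this case, if $(E,A)$ attains $R_k$, then some optimal plan uses exactly the buckets that $E$ mentions.*

*Proof.* Suppose that $j$ witnesses degeneracy. Among any $n-F(j)+1\le\lfloor K/j\rfloor$ people of the bucket, someone has one of the $j$ most frequent values. The corresponding atoms number at most $K$ and have $Q(E)=0$.

Now assume nondegeneracy, and let $|E|\le K$. Suppose that $E$ excludes the value sets $Y$ and $Z$ for two people in one bucket. We claim that replacing these sets by $Y\cup Z$ and $Y\cap Z$ does not increase $Q(E)$.

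Condition on everyone else's values. The two remaining values $u,v$ are assigned in either order with equal probability. If both orders avoid the new sets, then $u,v\notin Y\cup Z$, and both orders avoid the old sets. If one order avoids the new sets, say $u\notin Y\cup Z$ and $v\notin Y\cap Z$, then at least one order avoids the old sets. This proves the claim.

The replacement preserves $|E|$, and it increases $|Y|^2+|Z|^2$ when the sets are incomparable. Repeating it therefore leads to a chain $Y_0\supseteq Y_1\supseteq\cdots$ in each bucket. Given that people $0,\dots,i-1$ avoid their sets, none of them has a value in $Y_i$. So person $i$ avoids $Y_i$ with conditional probability at least $1-F(|Y_i|)/(n-i)$, with equality if $Y_i$ consists of the most frequent values.

Also $\Pr(A)\le p_{b^*}$ for the bucket $b^*$ of $A$, with equality for the cell $(0,1)$. Hence $Q(E)/\Pr(A)$ is at least (2) for partitions that have as many cells in each bucket as $E$ has atoms, and every plan realizes its ratio. If $|E|<K$, appending rows of length one strictly decreases (2). All the assertions follow. ∎

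### 3.2. A sharper special form for maximum disclosure

A *block* is the set of atoms $t_q[S]=s$ in which $q$ ranges over some people of one bucket and $s$ ranges over the $j$ most frequent values of that bucket, for some $j$.

**Theorem 6 (Special form).** *Every bucketization has a maximizing conjunction of $k$ simple implications with a common consequent whose atoms form at most $1+\log_2K$ blocks. If $k\ge3$, these atoms involve at most $\lceil\log_2k\rceil$ buckets.*

The proof uses the following lemma, which shows that the midpoint argument for integer hulls [4, 12] applies to the ratio (2).

**Lemma 7.** *Take an optimal plan and set aside one row of its target bucket. Let $x_{b,j}$ count the remaining rows of length $j$ in bucket $b$. Then distinct integer vectors $y$ with $0\le y\le x$ have distinct totals $\sum_{b,j}j\,y_{b,j}$.*

*Proof.* Let $\mu_{b,j}$ be the height of column $j$ of $\lambda^b$. By (1),
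$$-\ln\prod_bQ_b(\lambda^b)=\sum_{b,j}G_{b,j}(\mu_{b,j}),\qquad G_{b,j}(\mu)=-\sum_{i<\mu}\ln\big(1-w_b(i,j)\big).$$
Each $G_{b,j}$ is strictly convex on $\{0,\dots,\lfloor K/j\rfloor\}$, because $w_b(i,j)$ strictly increases with $i$.

Suppose that $y\ne y'$ have the same total. Both vectors $x\pm(y-y')$ are nonnegative. Together with the row set aside, they describe two distinct plans with the original target bucket. Their vectors of column heights are distinct and average to $\mu$. By strict convexity, one of the two plans has a smaller ratio than the optimal plan, a contradiction. ∎

*Proof of Theorem 6.* In the degenerate case, the proof of Lemma 5 uses a single block. Otherwise take an optimal plan, and turn it into implications as in Lemma 3.

Rows of equal length in one bucket form a block. The totals in Lemma 7 lie in $\{0,\dots,k\}$, so $x$ has at most $\log_2K$ nonzero entries. The row set aside adds at most one block.

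Suppose that the plan uses $m$ buckets besides $b^*$, with $h_1,\dots,h_m$ cells, and let $H=\sum h_u\le k$. By Lemma 7, these numbers have $2^m$ distinct subset sums.

No $h_u$ equals $1$. Indeed, every used bucket $b$ has $p_b\le p_{b^*}$, since otherwise $b$ would be a better target. If $b\ne b^*$ had one cell, we could move it to a new row $\ell\ge1$ of $b^*$. This would replace the factor $1-p_b$ by $1-w_{b^*}(\ell,1)<1-p_{b^*}$ and lower the ratio.

So neither $1$ nor $H-1$ is a subset sum. If $m\ge2$, these two numbers are different, and $2^m\le H-1<k$. This gives $m+1\le\lceil\log_2k\rceil$. For $m\le1$, the same bound follows from $k\ge3$. ∎

### 3.3. Computing maximum disclosure in near-linear time

For $0\le c<1$, put $\Lambda(c)=\lceil\log_2(K/(1-c))\rceil$. We normalize $\alpha$ to be at least $1$.

**Theorem 8 (Running time).** *Whether $D_k=1$ can be decided with $O(N)$ operations. Moreover:*

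1. *If $D_k<1$, then all of $D_1,\dots,D_k$ can be computed exactly with*
$$O\Big(N+\min\big\{N\,\Lambda(D_k)^3\,\alpha(K),\ |\mathcal B|\,K^2\log K\big\}\Big)$$
*operations.*
2. *For every $c<1$ and every bucketization, $(c,k)$-safety can be decided exactly within the same bound, with $\Lambda(c)$ in place of $\Lambda(D_k)$.*
3. *For every $\delta\in(0,1/2)$ and every bucketization, $D_k$ can be computed to within $\delta$ with $N\,\mathrm{polylog}(N/\delta)$ bit operations.*

*All these algorithms are deterministic.*

The first sentence follows from Lemma 5, so we assume from now on that $\mathcal B$ is not degenerate. Section 3.3.1 restricts the partitions that must be examined in one bucket. Section 3.3.2 searches them, and Section 3.3.3 combines the buckets.

#### 3.3.1. The shape of a minimizer in one bucket

Fix a bucket and put
$$L=\big\lceil\max\{\log_2K,\ Kf/n\}\big\rceil.$$
We group the row lengths $2,\dots,K$ by the frequency of the last value in the row. For $1\le t\le f$, define
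$$g_t=f+1-t,\qquad I_t=\{j:2\le j\le K,\ f_j=g_t\},$$
$$X_t=\lfloor2fL/t\rfloor,\qquad\Delta_t=\lceil X_t/g_t\rceil.$$
Each $I_t$ is an interval, possibly empty. A row whose length lies in $I_t$ has *level* $t$, and the level is nondecreasing in the length. If $I_t=[a,z]$, its *core* is $[a+\Delta_t,\,z-\Delta_t]$, which may also be empty.

Fix $h\le K$. Among the partitions of $h$ that minimize $Q$, let $\lambda$ have the most rows.

**Lemma 9.** *If row $i$ of $\lambda$ has level $t$, then $i<X_t$.*

*Proof.* We must show that $(i+1)t\le2fL$.

Suppose first that $t\ge2$, and let $j=\lambda_i$. We may assume that $i$ is the last row of length $j$. Its last cell can then be moved to a new row $\ell>i$ of length one. By minimality,
$$\frac{g_t}{n-i-F(j-1)}\ge\frac f{n-\ell}\ge\frac f{n-i}.$$
This rearranges to $(t-1)(n-i)\le fF(j-1)\le f^2(j-1)$. Since $(i+1)(j-1)\le K-i$ and $K<n$, we get
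$$(i+1)(t-1)\le f^2\,\frac{K-i}{n-i}\le\frac{f^2K}n\le fL.$$
The claim follows because $t\le2(t-1)$.

For $t=1$, let $\sigma_i=\lambda_i+\lambda_{i+1}+\cdots$. We show that
$$\sigma_i<f\lambda_i\quad\text{for every row with }\lambda_i\ge2.\tag{3}$$
Suppose instead that $\sigma_i\ge fj$, where $j=\lambda_i\ge2$. Let $x_1\ge\dots\ge x_j$ be the column heights of the part of $\lambda$ formed by rows $i,i+1,\dots$. They are nonincreasing and their average is at least $f$. So for $1\le u\le j$,
$$s_u:=x_1+\dots+x_{u-1}\ge(u-1)f\ge F(u-1).$$
Replace these rows by $\sigma_i$ rows of length one, sending the cell $(i+y,u)$ to $(i+s_u+y,1)$ for $0\le y<x_u$. This is a bijection between the old and the new cells, and
$$w(i+y,u)=\frac{f_u}{n-i-y-F(u-1)}\le\frac f{n-i-y-s_u}=w(i+s_u+y,1).$$
The new partition is therefore a minimizer with more rows. This contradiction proves (3).

By (3), $\sigma_{i+1}<(1-1/f)\sigma_i$ whenever $\lambda_i\ge2$. For any such row we thus have $2\le\sigma_i\le Ke^{-i/f}$. Hence $i+1\le f\ln K+1\le2fL$. ∎

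Lemma 9 limits the number of rows in each level. The next lemma limits their lengths.

**Lemma 10.** *For each $t$, at most one row of $\lambda$ has its length in the core of $I_t$.*

*Proof.* Suppose that two rows have lengths $j\ge j'$ in the core, and write $\Delta=\Delta_t$. Change these lengths to $j+\Delta$ and $j'-\Delta$, and sort the rows again. For $s=1,\dots,\Delta$, column $u=j'-\Delta+s$ loses its last cell $(y,u)$, and column $v=j+s$ gains a cell $(y',v)$. The other columns do not change.

Both $u$ and $v$ lie in $I_t$, and $v-u\ge\Delta$. Row $y$ of $\lambda$ has level at least $t$, so $y<X_t$ by Lemma 9. Consequently
$$y'+F(v-1)\ge F(u-1)+g_t\Delta\ge F(u-1)+X_t>y+F(u-1).$$
Since $f_u=f_v$, this gives $w(y',v)>w(y,u)$. Every lost cell has been replaced by a heavier one, which contradicts minimality. ∎

#### 3.3.2. Minimizing within one bucket

We work with arrays indexed by $0,\dots,K$ whose entries lie in $(0,\infty]$. Entries at negative indices are read as $\infty$, and minima of arrays are taken entrywise. For a positive sequence $\psi$ defined on a subinterval of $\{0,\dots,K\}$, let
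$$(V\otimes\psi)(h)=\min_jV(h-j)\,\psi(j).$$

We use the matrix-searching theorem of Klawe and Kleitman [8] in the following form. Let $M$ be a $d\times d$ matrix defined on and below, or on and above, its main diagonal. Suppose that
$$M(h,u)+M(h',u')\ge M(h,u')+M(h',u)$$
for $h<h'$ and $u<u'$, whenever the four entries are defined. Then its row minima can be located in $O(d\,\alpha(d))$ time, using only evaluations and comparisons of entries.

**Lemma 11.** *If $\psi$ has $d$ terms and $\ln\psi$ is concave, then $V\otimes\psi$ can be computed with $O(K\alpha(d))$ operations.*

*Proof.* Pad $V$ with infinite entries on both sides. Replace all infinite entries by a number so large that it never beats an originally finite candidate. Outputs attained at a replaced entry are reset to $\infty$ at the end.

By concavity, $M(h,u)=\ln V(u)+\ln\psi(h-u)$ satisfies the inequality above. Its entries can be compared by comparing products.

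Let the domain of $\psi$ be $[a,a+d-1]$. Consider $d$ consecutive rows $h=h_0+r$ with $0\le r<d$, and put $u_0=h_0-a$. Row $h$ is defined on the union of $[u_0-d+1+r,\,u_0]$ and $[u_0,\,u_0+r]$. So these rows are covered by two triangular $d\times d$ matrices. In total we search $O(K/d)$ such matrices. ∎

Divide the lengths $2,\dots,K$ into *segments*. Each nonempty core is one segment, and each length outside the cores is a segment by itself. For a segment $J$, define
$$\psi_{i,J}(j)=1-\frac{F(j)}{n-i}\qquad\big(j\in J,\ (i+1)j\le K\big).$$
This is the factor in (1) of row $i$ when its length is $j$. It is positive and affine in $j$, and hence log-concave.

A final run of $x$ rows of length one, starting at row $i$, contributes
$$\tau_i(x)=\prod_{y=i}^{i+x-1}\Big(1-\frac f{n-y}\Big)\qquad(0\le x\le K-i).$$
Its factors decrease with $y$, so it is also log-concave. We remove $x=0$ from the domain of $\tau_0$ in order to exclude the empty partition.

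> **Algorithm 1:** Absorb$(b,V)$
>
> 1. Let $\bar r=\min(X_1,K)$. Set $W_0\leftarrow V$, and set all entries of $W_1,\dots,W_{\bar r}$ to $\infty$.
> 2. For each segment $J$, from the longest lengths to the shortest:
>    - Let $t$ be the level of $J$, and let $r=\min(X_t,\lfloor K/\min J\rfloor)$.
>    - For $0\le i<r$, set $W_{i+1}\leftarrow\min(W_{i+1},\,W_i\otimes\psi_{i,J})$. Take $i$ in decreasing order if $J$ is a core, and in increasing order otherwise.
> 3. Return $\min_{0\le i\le\bar r}W_i\otimes\tau_i$.

**Lemma 12.** *Entry $h$ of the array returned by Algorithm 1 is*
$$\min\{Q_b(\lambda)\,V(h-|\lambda|):1\le|\lambda|\le h\}.$$

*Proof.* The increasing order appends any number of rows of the one length in $J$, up to the row limit $r$. The decreasing order appends at most one row. In both cases the row lengths remain nonincreasing.

By induction on the segments, $W_i(h)$ is therefore the minimum of $Q(\lambda)V(h-|\lambda|)$ over the partitions that have $i$ rows and size at most $h$, take their lengths from the processed segments, and satisfy the conclusions of Lemmas 9 and 10. Step 3 appends the rows of length one. So every candidate comes from a nonempty partition, and by Lemmas 9 and 10 the candidates include a minimizer of each size. ∎

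**Algorithm complexity.** Level $t$ has at most $2\Delta_t+1$ segments, and each causes at most $X_t$ convolutions. At most $K$ levels are nonempty. Summing over those levels,
$$\sum_tX_t\le2fL(1+\ln K)\le4fL^2.$$
Also,
$$\sum_t\frac{X_t^2}{g_t}\le4f^2L^2\sum_{t=1}^f\frac1{t^2(f+1-t)}\le32fL^2.$$
For the last step, the terms with $t\le(f+1)/2$ sum to at most $(2/f)\sum t^{-2}\le4/f$, and each remaining term is at most $4/f^2$.

Since $\Delta_t\le1+X_t/g_t$, Step 2 performs $O(fL^2)$ convolutions. Step 3 performs $O(fL)$ more. By Lemma 11 and the inequality $Kf\le nL$, the cost is
$$O\big(KfL^2\alpha(K)\big)=O\big(nL^3\alpha(K)\big).\tag{4}$$

There is also a bound that does not involve $L$. A convolution with $d$ terms costs $O(Kd)$. The terms of the sequences $\psi_{i,J}$ correspond to distinct cells, and there are at most $K(1+\ln K)$ cells. Step 3 costs $O(K^2\alpha(K))$. So the cost is always
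$$O(K^2\log K).\tag{5}$$

#### 3.3.3. Minimizing over all buckets

We scan the buckets once and keep two arrays. The entry $U(h)$ is the least value of $\prod_bQ_b(\lambda^b)$ over all ways to place $h$ cells in the scanned buckets. The entry $T(h)$ is the least value of (2) when the target is also among these buckets.

> **Algorithm 2:** Disclosure$(\mathcal B,k)$
>
> 1. Set $U\leftarrow(1,\infty,\dots,\infty)$ and $T\leftarrow(\infty,\dots,\infty)$.
> 2. For each bucket $b$:
>    - Set $U'\leftarrow$ Absorb$(b,U)$ and $T'\leftarrow$ Absorb$(b,T)$.
>    - Set $T\leftarrow\min(T,\,T',\,U'/p_b)$ and $U\leftarrow\min(U,U')$.
> 3. Return $1/(1+T(k'+1))$ for $k'=1,\dots,k$.

The three candidates for $T$ cover the cases in which $b$ is unused, is used but is not the target, and is the target. By Lemma 12, both arrays keep their stated meaning. Nondegeneracy for $k$ implies nondegeneracy for each $k'\le k$, so Lemmas 3 and 5 show that the output is $D_1,\dots,D_k$. Storing the minimizing choices also recovers an optimal plan.

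*Proof of Theorem 8.* We first show that every bucket satisfies
$$L_b\le\Lambda(D_k).\tag{6}$$
This is clear if $Kp_b\le1$. Otherwise, consider the plan with $K$ rows of length one in $b$. It gives
$$1-D_k\le R_k\le\frac{(1-p_b)^K}{p_b}\le Ke^{-Kp_b}.$$
Thus $Kp_b\le\ln(K/(1-D_k))$, which proves (6).

*Part 1.* Sum (4) over the buckets, using (6) and $\sum_bn_b=N$. Summing (5) gives the other term of the minimum.

*Part 2.* If $\mathcal B$ is degenerate, it is unsafe. If some $L_b>\Lambda(c)$, then $D_k>c$ by (6), and it is again unsafe. Otherwise run Algorithm 2, in which now $L_b\le\Lambda(c)$ for every bucket.

*Part 3.* If $\mathcal B$ is degenerate or some $L_b>\Lambda(1-\delta)$, output $1$. Otherwise run Algorithm 2 on logarithms, represented as integer multiples of $\eta=\delta/(6K^2)$.

Lemma 11 needs exact concavity, which we preserve as follows. For each sequence $\ln\psi_{i,J}$ or $\ln\tau_i$, approximate its first term and its successive differences to within $\eta$. Then replace the approximate differences by their running minima. The true differences are nonincreasing, so each error is still at most $\eta$. The resulting sequence is concave and within $(K+1)\eta$ of the true one. Approximate each $\ln p_b$ to within $\eta$ as well.

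The algorithm now computes an exact minimum over the same plans as before, with rounded costs. A plan has at most $K$ factors $\psi$, at most $K$ factors $\tau$ and one target factor. The error in $\ln R_k$ is therefore at most $(2K+1)(K+1)\eta\le\delta$. The map $z\mapsto1/(1+e^z)$ is $\frac14$-Lipschitz, so evaluating it to within $\delta/2$ gives $D_k$ to within $\delta$.

Since $K<N$, all integers have $O(\log(N/\delta))$ bits. Each operation and each approximate logarithm then takes $\mathrm{polylog}(N/\delta)$ bit operations. ∎

### 3.4. Finding a safe bucketization

Martin et al. proved that merging buckets never increases $D_k$ [11, Theorem 14]. Consider a chain of successively coarser bucketizations, each of which can be listed in $O(N)$ time. It has at most $N$ members. For $c<1$, binary search with Theorem 8 finds its finest $(c,k)$-safe member, or reports that there is none, with $O(N\log N\,\Lambda(c)^3\alpha(K))$ operations.

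## 4. Lower Bounds

We first show that the number of buckets in Theorem 6 is exact, even for tables whose disclosure is small.

**Theorem 13.** *For every $k\ge3$ and $\gamma>0$, there is a bucketization with $D_k<\gamma$ in which every pair $(A,\varphi)$ attaining $D_k$ mentions people from at least $\lceil\log_2k\rceil$ buckets.*

*Proof.* Let $m=\lceil\log_2k\rceil-1$, so that $m\ge1$ and $k\ge2^m+1$. We construct buckets $0,\dots,m$ for which the optimal plan is unique and uses all of them. By Lemmas 3 and 5, this gives the claim about $(A,\varphi)$.

*Row lengths.* Choose $a_0\in\{1,2\}$ so that $K-a_0$ is odd. Then $K-a_0\ge2^m+1$. Put
$$a_1=K-a_0-(2^m-2),\qquad a_u=2^{u-1}\quad(2\le u\le m).$$
So $a_1\ge3$ is odd and $\sum_ua_u=K$. Consider the nonnegative integer solutions of
$$\sum_ua_ux_u=K,\qquad x_0\ge1.\tag{7}$$
The lexicographically least solution is $(1,\dots,1)$. Indeed, if $x_0=1$ then $x_1$ is odd. If $x_0=\dots=x_{u-1}=1$ with $u\ge2$, then $\sum_{v\ge u}2^{v-1}x_v=2^m-2^{u-1}$, so $x_u$ is odd.

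*Buckets.* We will give bucket $u$ a list of $a_u$ positive *masses* with sum less than $1$. The bucket has $n$ tuples, with one value of frequency $\lfloor n\nu\rfloor$ for each mass $\nu$. All its other values occur once. Let $M_u(j)$ be the sum of its $\min(j,a_u)$ largest masses.

For large $n$ the bucketization is nondegenerate. As $n\to\infty$, the factor of a row of length $j$ in bucket $u$ tends to $1-M_u(j)$, and $p_u$ tends to $M_u(1)$. There are finitely many plans. It therefore suffices to choose masses for which the limiting ratio has a unique minimizer that uses every bucket.

*Masses.* Fix $\theta\in(0,1)$. Give bucket $u$ equal masses with sum $1-\theta^{a_u}$, with one exception. If $a_0=2$, give bucket $0$ the masses $\nu$ and $1-\theta^2-\nu$, where $(1-\theta^2)/2<\nu<1-\theta$. For all $u$ and all $j\ge1$,
$$1-M_u(j)\ge\theta^j,\quad\text{with equality exactly when }j=a_u.$$
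For $j\ge a_u$ this is immediate. For $j<a_u$ it follows from the strict convexity of $j\mapsto\theta^j$, or from $\nu<1-\theta$ in the exceptional case. In addition, $M_0(1)>(1-\theta^2)/2\ge M_u(1)$ for $u\ge1$.

So the least limiting ratio is $\theta^K/M_0(1)$. It is attained exactly by the plans with target $0$ in which every row of bucket $u$ has length $a_u$. These plans correspond to the solutions of (7).

*Breaking ties.* Rescale the masses of bucket $u$ so that they sum to $1-\theta^{a_u}\exp(\varepsilon(K+1)^{-u})$. For small $\varepsilon>0$, every minimizer is still one of the plans just described. Their limiting ratios are now proportional to
$$\exp\Big(\varepsilon\sum_ux_u(K+1)^{-u}\Big).$$
Since $0\le x_u\le K$, this orders them lexicographically. The unique minimizer is thus $(1,\dots,1)$.

Finally, for small $\varepsilon$ and large $n$, $R_k$ is close to a number that is at least $\theta^K/(1-\theta)$. Choosing $\theta$ close to $1$ at the outset gives $D_k<\gamma$. ∎

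The factor $N$ in Theorem 8 is also necessary.

**Proposition 14.** *For every $k$ and every multiple $N$ of $k+3$, an algorithm that decides $(1/2,k)$-safety with error probability at most $1/3$ must, on some input, read $N/3$ published values in expectation.*

*Proof.* Let each bucket hold $k+3$ distinct values, once each. The union bound gives $Q(E)\ge2/(k+3)$ for $|E|\le K$. So $R_k\ge2$ and $D_k\le1/3$.

Now overwrite any one entry with another value from its bucket. A single row of length $K$ in that bucket has ratio $1/2$, so $D_k\ge2/3$. To distinguish these inputs, the algorithm must read each entry of the first with probability at least $1/3$. ∎

## 5. Related Work

The criteria of $k$-anonymity [13] and $\ell$-diversity [10] preceded $(c,k)$-safety. The closest work to ours is that of Martin et al. [11]. The model, the reduction in Section 3.1, the use of dynamic programming across buckets and the binary search in Section 3.4 are theirs. Our contributions are the structural results in Theorems 6 and 13 and Lemmas 9 and 10, and the running times in Theorem 8.

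Chen, LeFevre and Ramakrishnan [2] give the attacker three separate budgets. These count values that the target does not have, known values of other people, and people who can have the value in question only if the target does. They obtain fast algorithms from a *congregation* property, by which the worst case is concentrated in a constant number of buckets. Their optimization is over a different family of formulas. Theorems 6 and 13 determine how much congregation holds for $\mathcal L^k_{\rm basic}$, where no constant number of buckets suffices.

Other work models probabilistic background knowledge [3, 9]. Kifer [7] showed that an attacker who learns correlations from the release can infer more than the uniform distribution on tables predicts. Our results concern the uniform model and do not address such attacks.

Several of our tools come from outside privacy. Formula (1) is an instance of the product formula for Ferrers boards [5]. The passage from equal subset sums to a midpoint, and so to logarithmic support, appears in work on integer cones [4] and partition polytopes [12]. Convolution with convex or concave sequences is an established way to speed up knapsack algorithms [1, 6], and Lemma 11 is a routine consequence of [8].

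## 6. Conclusions

We have shown that checking a bucketization against all attackers with $k$ basic implications costs only polylogarithmically more than reading it. We have also found the exact number of buckets that such an attacker may need.

Some questions remain open. We do not know whether the logarithmic factors can be removed. When $1-D_k$ is positive but exponentially small, the near-linear bounds still hold for a fixed threshold and for additive approximation. For the exact value of $D_k$ in that regime, our guarantee may be only $O(N+|\mathcal B|K^2\log K)$. Our analysis is asymptotic, and we have not compared implementations.
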